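\documentclass[a4paper, 11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\boldsymbol{A}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Tensor train completion: global recovery guarantees\\ for random tensors of growing rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that a tensor train of order $d$, mode size $n$ and rank $r$ with independent Gaussian cores can be recovered from uniformly random entries without exponential cost in any of the three parameters. The number of entries and the running time are polynomial in $d$, $n$ and $r$ whenever $r\ge (dn)^\gamma$ for a fixed $\gamma>0$, and they are quasi-polynomial for all values of the parameters. No initial approximation is needed, and binary modes are allowed. By contrast, the restricted isometry property behind the Riemannian theory requires $e^{\Omega(d/r)}$ entries of the same tensors. The algorithm obtains local second moments by analytic continuation from small imaginary powers of the entries.
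\end{abstract}

\tableofcontents

\section{Introduction}

A tensor of order $d$ and mode size $n$ has $n^d$ entries, but about $dnr^2$ numbers describe it when its tensor train (TT) ranks are at most $r$ \cite{Ose}. The completion problem asks for such a description, given the entries on a set $\Omega$ of uniformly random positions. The format is useful because nothing in it grows exponentially with $d$, and one would like completion to share this feature.

It helps to look at rank one first. An entry is then a product of $d$ numbers. Taking logarithms of absolute values gives a linear system over $\R$, and taking signs gives a linear system over $\mathbb F_2$.

\begin{theorem}[\cite{GL}, Theorem 1.5]
A rank-one tensor without zero entries can be recovered in polynomial time, with probability at least $2/3$, from $O(d^2n^2\log n)$ uniformly random entries.
\end{theorem}

For higher rank an entry is a product of matrices, and the logarithm no longer linearizes the problem. The existing theory relies on Riemannian gradient descent (RGD) and on the restricted isometry property (RIP)
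\begin{equation}\label{eq:rip}
 \big\|\mathcal P_{\A}-\tfrac{n^d}{|\Omega|}\,\mathcal P_{\A}\mathcal R_\Omega\mathcal P_{\A}\big\|<\varepsilon .
\end{equation}
Here $\mathcal R_\Omega$ is the sampling operator, and $\mathcal P_{\A}$ projects onto the tangent space of the fixed-rank manifold at the unknown tensor $\A$. Budzinskiy and Zamarashkin introduced the core coherence of a tensor train and proved the following.

\begin{theorem}[\cite{BZ}, Section 3]
If the core coherence of $\A$ is at most $\mu$ and $|\Omega|\gtrsim\varepsilon^{-2}\mu^{d-1}d^2r^2n\log n$, then \eqref{eq:rip} holds with high probability. If also $\varepsilon<(3+2\sqrt{d-1})^{-1}$, then the RGD converges to $\A$ from every sufficiently close point.
\end{theorem}

Cai, Li and Xia \cite{CLX} provide an initialization, at the price of more than $n^{d/2}$ entries. Both bounds are exponential in $d$.

Section 5 of \cite{BZ} examines this dependence for random cores. A heuristic with products of chi-squared variables indicates that the coherence of the interface matrices does grow exponentially. Yet experiments with Gaussian cores suggest that polynomially many entries suffice. The authors ask for an argument that closes this gap. Their motivating example is a dataset of $2^d$ numbers, to be recovered from a number of entries polynomial in both $d$ and $r$.

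We give such an argument for Gaussian cores, using a new algorithm. Its cost is polynomial when the rank is at least a fixed power of $dn$, and quasi-polynomial in every case. Our main concern is a rank that grows with $d$, and the proof has three parts:
\begin{enumerate}
\item we show that short products of the cores form well-conditioned systems, even after passing to second and fourth tensor powers;
\item we estimate local second moments by analytic continuation in the exponent, although the sample variance of the entries is useless for this purpose;
\item we turn these moments into absolute values of chosen entries, recover the signs, and refine the result to arbitrary accuracy.
\end{enumerate}
Section~\ref{sec:notation} fixes the model. Section~\ref{sec:contrib} states the results and relates them to earlier work, Section~\ref{sec:proofs} proves them, and Section~\ref{sec:discussion} lists what remains open. Appendix~\ref{app:related} describes other approaches, and Appendix~\ref{app:small} treats the easier case of polylogarithmic rank.

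\section{Notation and preliminaries}\label{sec:notation}

Let $d,n\ge2$ and $r\ge1$. For each site $k\in[d]$ and symbol $i\in[n]$, the \emph{slice} $G_k(i)\in\R^{r\times r}$ has independent $N(0,1/r)$ entries, and all slices are independent. For a word $w=(w_{a+1},\dots,w_b)$ on an interval of sites $(a,b]$, put $G_w=G_{a+1}(w_{a+1})\cdots G_b(w_b)$. The \emph{Gaussian tensor train} is
\[
 \A(x)=e_1^TG_1(x_1)\cdots G_d(x_d)e_1,\qquad x\in[n]^d .
\]
Up to a scalar factor, this is the tensor with standard Gaussian TT cores used in the experiments of \cite{BZ}. We write
\[
 u_k(x)=G_{x_{(0,k]}}^Te_1,\qquad v_k(x)=G_{x_{(k,d]}}e_1,\qquad\text{so that}\quad \A(x)=u_k(x)^Tv_k(x).
\]
The symbol $\avg$ denotes a uniform average over words, with the slices held fixed. Positions are sampled uniformly with replacement. We count operations with real numbers and allow elementary functions and the SVD.

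The space $\Sym^t$ of symmetric tensors of order $t$ on $\R^r$ carries the Frobenius norm. We identify $P\in\Sym^t$ with the form $P(u)=\langle P,u^{\otimes t}\rangle$. A matrix $G$ acts on $\Sym^t$ by $G^{\otimes t}$, and $\|G\|$ is its spectral norm.

Fix a failure probability $\delta\in(0,1/2]$ and put $\Theta=C_0dnr/\delta$. The rank is \emph{large} if $r\ge\log^{a_0}\Theta$, and \emph{small} otherwise. The absolute constants $a_0$ and then $C_0$ are chosen last, sufficiently large. The letters $C,c$ denote positive constants independent of them. Set
\[
 \kappa=\frac{\log\Theta}{\log r},\quad \Xi=\Theta^{\kappa^2}\quad\text{(large rank)},\qquad\qquad \Xi=\Theta^{r^4}\quad\text{(small rank)}.
\]
A positive number is \emph{moderate} if it lies between $\Xi^{-C}$ and $\Xi^C$. In the main case, where $\kappa$ is bounded, this means that the number and its inverse are polynomially bounded. For large rank, an event is \emph{overwhelming} if it fails with probability at most $\exp(-\log^4\Theta)$. Since $\kappa\le\log\Theta$, moderately many overwhelming events may be assumed to hold together.

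We use the following standard facts, in which $G$ is a slice.
\begin{enumerate}
\item[(F1)] We have $\Prob\{\sigma_{\min}(G)\le\eta/r\}\le C\eta$ \cite{Ede}. Except with probability $2e^{-r\eta^2/2}$, all singular values of a fixed $r\times r'$ submatrix lie within $\sqrt{r'/r}+\eta$ of $1$ \cite{DS}.
\item[(F2)] For a fixed unit vector $u$ and a word $w$ of length $j$, the norm $\|G_wu\|$ is a product of $j$ independent copies of $\chi_r/\sqrt r$. Taylor expansion of $\log\Gamma$ gives $\E\|G_wu\|^\lambda\le\exp(Cj(\lambda^2+|\lambda|)/r)$ for $|\lambda|\le r/2$.
\item[(F3)] A nonzero polynomial $f$ of degree at most $4$ in Gaussian variables satisfies $\Prob\{|f|\le\eta\|f\|_{L^2}\}\le C\eta^{1/4}$ \cite{CW}. The bound $|f|\le\|f\|_{L^2}\log^C\Theta$ is overwhelming \cite{Jan}.
\item[(F4)] A function on $SO(r)$, $r\ge3$, that is $1$-Lipschitz in the Frobenius norm deviates from its Haar mean by more than $\eta$ with probability at most $2e^{-cr\eta^2}$ \cite{Mec}.
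\item[(F5)] Suppose that a matrix has known rank and moderate nonzero singular values, and is given with error $\eta\le\Xi^{-C}$. Then a truncated SVD gives its pseudoinverse, and the projection onto its range, with error $\Xi^C\eta$ \cite{Wed}.
\end{enumerate}
Let $\mathcal E$ be the event that all slices satisfy $\|G\|,\|G^{-1}\|\le\Theta^2$, and also $\|G\|\le3$ if the rank is large. By (F1), it fails with probability at most $C/\Theta$. Transposing the slices and reversing the sites preserves the model, so every statement below has a mirror image.

\section{Our contributions}\label{sec:contrib}

\subsection{Recovery guarantees}

\begin{theorem}\label{thm:main}
Let $\A$ be a Gaussian tensor train with any $d,n\ge2$ and $r\ge1$. Put
\[
 N=\Theta^{C\kappa^3}\quad\text{for large rank},\qquad N=\Theta^{Cr^5\log n}\quad\text{for small rank}.
\]
There is a randomized algorithm that reads $N$ uniformly random entries and has the following property with probability at least $1-\delta$ over the tensor, the sample and its own choices. For every $\varepsilon\in(0,1/e)$ it computes, in at most $N(1+\log\log(1/\varepsilon))$ operations, a tensor train $\boldsymbol X$ with ranks at most $r$ such that
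\[
 \|\boldsymbol X-\A\|_F\le\varepsilon\|\A\|_F .
\]
In particular:
\begin{enumerate}
\item if $r\ge(dn/\delta)^\gamma$ for a fixed $\gamma\in(0,1]$, then $N=O_\gamma\big((dnr/\delta)^{C/\gamma^3}\big)$;
\item for all values of the parameters, $N\le\exp(\log^{O(1)}\Theta)$.
\end{enumerate}
\end{theorem}

The sample does not depend on $\varepsilon$, so the recovery is exact in the sense customary for iterative methods. With $n=2$ and $r=\lceil\sqrt d\,\rceil$, for example, $2^d$ numbers are recovered from $d^{O(1)}$ of them in time $d^{O(1)}$. We know of no earlier algorithm with a subexponential guarantee in this setting.

No better bound on the coherence could give Theorem~\ref{thm:main} through the RIP, because the RIP itself fails.

\begin{proposition}\label{prop:rip}
For a Gaussian tensor train, \eqref{eq:rip} holds with $\varepsilon=1/2$ with probability at most $C|\Omega|e^{-cd/r}$.
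\end{proposition}

Thus for $r=\lceil d^\gamma\rceil$ with $\gamma<1$ and fixed $n$, completion has polynomial cost while the RIP needs $\exp(cd^{1-\gamma})$ entries. The ratio $d/r$ is familiar from the log-normal limit for products of random matrices \cite{HN} and from trace estimation with Gaussian tensor trains \cite{BKO}.

\subsection{Conditioning of short products}

A sample of moderate size contains many repetitions of every word on a short interval. The next theorem shows that short words are enough to see the whole state of the train, including its tensor powers.

\begin{theorem}\label{thm:cond}
There is an integer $\ell\ge1$, determined by $d,n,r,\delta$, such that $n^\ell$ is moderate and the following holds. Fix an interval of $\ell$ sites. Let either $t=2$ and $Y$ be a fixed positive semidefinite matrix of trace one, or $t=4$ and $Y=u^{\otimes4}$ for a fixed unit vector $u$. Then, with probability at least $1-\Theta^{-2}$,
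\[
 \avg_w\,\langle Y,G_w^{\otimes t}P\rangle^2\ge\Xi^{-C}\|P\|^2\qquad\text{for all }P\in\Sym^t .
\]
\end{theorem}

We say that vectors $u_p$ \emph{control forms of degree $t$} if $\sum_pP(u_p)^2\ge\Xi^{-C}\|P\|^2$ on $\Sym^t$. By the theorem, the vectors $G_w^Tu$ control forms of degrees $2$ and $4$. Squaring a linear form shows that they control degree $1$ as well.

Words of logarithmic length in generic matrices are known to span the matrix algebra \cite{KS,JC}, but that fact is qualitative. Stability results for spectral reconstruction, such as \cite{HKZ,Fan}, assume a lower bound on the relevant singular values. The difficulty in proving one is that $\Sym^4$ has dimension of order $r^4$, whereas a binary core contains only $2r^2$ random numbers. A net argument is therefore unavailable, and we count small eigenvalues instead.

\subsection{Local second moments}

\begin{theorem}\label{thm:moments}
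Let the rank be large and let $B\ge1$ be a constant. There are positive semidefinite matrices $L_a$ and $R_b$ of trace one, depending only on the sites $\le a$ and $>b$ respectively, with $L_0=R_d=e_1e_1^T$ and the following property. Using $\Theta^{C_B\kappa^3}$ random entries and operations, one can compute all the numbers
\[
 \pi_{a,b}(w)=\frac{\tr(L_aG_wR_bG_w^T)}{\avg_{w'}\tr(L_aG_{w'}R_bG_{w'}^T)},\qquad w\text{ a word on }(a,b],\quad b-a\le2\ell+1,
\]
with error at most $\Xi^{-B}$, with probability at least $1-C/\Theta$.
\end{theorem}

These numbers have the same algebraic form as the local marginals of $\A(x)^2$. When $d\gg r\log\Theta$, averaging the observed squares does not work, since the entries that carry the norm are never sampled.

We average the bounded variables $|\A(x)|^{\ii\tau}$ for tiny real $\tau$. Distant cores contribute a common factor, which cancels in a ratio. The part that remains extends to a bounded analytic function of the exponent in a disk of radius $r^{1/10}$. An interpolating polynomial of degree $O(\kappa^3)$ therefore gives its value at the exponent $2$. A larger rank makes this step easier. The use of a zero-free disk is borrowed from Barvinok's method for approximating partition functions \cite{Bar}.

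\subsection{Reconstruction}

Choose $z\in[n]^d$ uniformly at random. Let $\mathcal X$ be the set of indices that agree with $z$ outside some interval of $2\ell+1$ sites. It has moderate size, and in general none of its elements is observed. For large rank the algorithm uses three independent samples $\Omega_1,\Omega_2,\Omega_3$ as follows.
\begin{enumerate}
\item Estimate the numbers $\pi_{a,b}(w)$ from $\Omega_1$.
\item Assemble them into a tensor train proportional to the entrywise square of $\A$, and evaluate $|\A(x)/\A(z)|$ on $\mathcal X$.
\item Find products of four signs on $\mathcal X$ by semidefinite programming.
\item Find the remaining signs from $\Omega_2$ by elimination over $\mathbb F_2$.
\item Alternate a Gauss--Newton step on $\Omega_3$ with interpolation on $\mathcal X$.
\end{enumerate}
The product formula in steps 2 and 5 comes from spectral learning and TT-cross approximation \cite{HKZ,BGCP,OT}. Step 3 uses lifting as in PhaseLift \cite{CSV}, and step 4 is the device used at rank one in \cite{GL}. For small rank, steps 1 and 2 are replaced by a direct estimate.

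\section{Proofs of main results}\label{sec:proofs}

\subsection{Conditioning of short products}

The rank is large in this subsection and the next. Put $V=\Sym^t$. The \emph{defect} of a positive semidefinite quadratic form $Q$ on $V$ \emph{at level} $\lambda$ is the number of its eigenvalues below $\lambda$. It is at most $b$ exactly when $Q\ge\lambda\|\cdot\|^2$ on a subspace of codimension at most $b$. The relative defect is the defect divided by $\dim V$.

Let $V_0\subset V$ be the space of traceless tensors, and let $P_0$ be the projection of $P$ onto it. The group $SO(r)$ acts irreducibly on $V_0$. The complement $V_0^\perp$ consists of the forms divisible by $\|u\|^2$ and has dimension $O(r^{-2})\dim V$.

\begin{lemma}\label{lem:ops}
Let fixed forms $Q,Q'$ have defect at most $b$ at level $\lambda$, and let $r^{-1/4}\le\eta\le1/2$.
\begin{enumerate}
\item[(a)] For a slice $G$, the form $Q\circ G^{\otimes t}$ has defect at most $b$ at level $\sigma_{\min}(G)^{2t}\lambda$. Overwhelmingly, it has defect at most $b+C\eta\dim V$ at level $(c\eta)^{2t}\lambda$.
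\item[(b)] For Haar $O\in SO(r)$ there are a subspace $\mathcal B\subset V_0$ and a random variable $T\ge0$ such that
\[
 Q(P)+Q'(O^{\otimes t}P)\ge\eta\lambda\|P_0\|^2\quad(P\perp\mathcal B),\qquad \dim\mathcal B\le\min\big(b,(1-\eta)^{-2}T\big).
\]
Moreover $\E T\le b^2/\dim V_0$, and overwhelmingly $T\le\E T+r^{-1/4}\dim V$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first claim is immediate. By (F1) and interlacing, overwhelmingly all but $\lceil\eta r\rceil$ singular values of $G$ are at least $c\eta$. The singular values of $G^{\otimes t}$ on $V$ are their $t$-fold products, so all but $C\eta\dim V$ of them are at least $(c\eta)^t$. Intersect the corresponding right singular subspace with the preimage of the subspace on which $Q\ge\lambda\|\cdot\|^2$.

(b) For each of $Q$ and $Q'\circ O^{\otimes t}$, take the span of the eigenvectors with eigenvalues below $\lambda$ and project it to $V_0$. Let $\Pi,\Pi'$ be the orthogonal projections onto the two resulting subspaces. The sum of the forms is at least $\lambda\langle(2I-\Pi-\Pi')P_0,P_0\rangle$. Let $\mathcal B$ be spanned by the eigenvectors of $2I-\Pi-\Pi'$ with eigenvalues below $\eta$. Its dimension is the number of principal angles between the two subspaces with cosine above $1-\eta$. The squared cosines sum to $T=\tr\Pi\Pi'$, which gives the bound on $\dim\mathcal B$.

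By irreducibility, $\E\Pi'$ is a multiple of the identity on $V_0$. Hence $\E T\le b^2/\dim V_0$. Finally, $\|O^{\otimes t}-\tilde O^{\otimes t}\|_F\le tr^{(t-1)/2}\|O-\tilde O\|_F$, so $T$ has Lipschitz constant $Cr^{-1/2}\dim V$. Apply (F4).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cond} for large rank]
Number the sites from $1$ and let $Q_j(P)=\avg_{w\in[n]^j}\langle Y,G_w^{\otimes t}P\rangle^2$. Then
\begin{equation}\label{eq:rec}
 Q_{j+1}=\avg_i\,Q_j\circ G_{j+1}(i)^{\otimes t}.
\end{equation}
All depths below satisfy $j\le C\log\Theta$ and $n^j\le\Theta^{C\kappa}$. Every failure probability can be made an arbitrary fixed negative power of $\Theta$ by enlarging the constants.

We may assume that all slices have norm at most $3$, so that $Q_j\le\Theta^C\|\cdot\|^2$. For a fixed nonzero $L\succeq0$, the ratio $\tr(G^TLG)/\tr L$ is a convex combination of variables $\chi_r^2/r$. Therefore, overwhelmingly,
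\begin{equation}\label{eq:trace}
 \tr(G_w^TLG_w)\ge2^{-j}\tr L\qquad(w\in[n]^j).
\end{equation}
In particular, we can skip initial sites by fixing their symbols, at a cost of $\Theta^{-C\kappa}$ in the level.

\medskip\noindent\emph{Stage 1: a fraction of the eigenvalues is large.} Let $h=\lceil4\log_nr\rceil$ and $K=\exp(C\sqrt{\log r})\log^C\Theta$. Apply (F2) with $\lambda=r/(2\sqrt h)$ to a $1/2$-net of the sphere, which has at most $5^r$ points. It follows that overwhelmingly $\|G_w\|\le K$ for words of length at most $h$. Applied to the columns, (F2) also gives $\|G_w\|_F^2\ge r/2$.

Let $Y'$ be either $u^{\otimes4}$ or a traceless symmetric matrix of Frobenius norm one. Take a slice $G$, followed by the words $w$ on the next $h$ sites, and put $Y_w=((GG_w)^T)^{\otimes t}Y'$. We claim that overwhelmingly
\begin{equation}\label{eq:gram}
 \tfrac1{32}\le\|Y_w\|^2\le K^C,\qquad \langle Y_w,Y_{w'}\rangle^2\le K^Cr^{-t}\quad(w\ne w').
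\end{equation}
Let $X=G_wG_{w'}^T$ and $\xi=\tr X/r$. If $w=w'$, then $1/2\le\xi\le K^2$. Otherwise $\tr X$ is linear in a slice that occurs only once. Its conditional variance is at most $K^6$, so $|\xi|\le K^C/r$.

Condition on $X$ and write $GXG^T=\xi I+Z$. Then $\E Z_{ab}^2\le2K^4/r$, and $|Z_{ab}|\le K^C/\sqrt r$ by (F3). If $t=4$, we may take $u=e_1$, and $\langle Y_w,Y_{w'}\rangle=(\xi+Z_{11})^4$. If $t=2$, we may take $Y'=\operatorname{diag}(y_a)$, and
\[
 \langle Y_w,Y_{w'}\rangle=\sum_ay_a^2(\xi+Z_{aa})^2+\sum_{a\ne b}y_ay_bZ_{ab}^2 .
\]
For $a\ne b$, the variable $Z_{ab}^2$ is a fixed function of the rows $g_a,g_b$ of $G$. Its orthogonal (Hoeffding) decomposition is $f_0+f_1(g_a)+f_2(g_b)+f_3(g_a,g_b)$, where each term has $L^2$ norm at most $CK^4/r$. Since $\sum y_a=0$ and $\sum y_a^2=1$, the last sum equals
\[
 -f_0-\sum_ay_a^2(f_1+f_2)(g_a)+\sum_{a\ne b}y_ay_bf_3(g_a,g_b).
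\]
The terms $f_3$ for different unordered pairs are orthogonal, so this has $L^2$ norm at most $CK^4/r$. Now (F3) gives \eqref{eq:gram} in both cases.

There are at least $r^4$ words. Hence the form $\avg_w\langle Y_w,\cdot\rangle^2$ has trace at least $1/32$ and squared Frobenius norm at most $K^Cr^{-t}$. Its eigenvalues below $r^{-t}/64$ contribute at most $1/64$ to the trace. By the Cauchy--Schwarz inequality, there are at least $K^{-C}r^t$ other eigenvalues.

For $t=2$, we first spend one site to obtain a traceless matrix. Put $Y_i=G_1(i)^TYG_1(i)$, and let $Y'$ be the normalization of $(\tr Y_2)Y_1-(\tr Y_1)Y_2$. Given $G_1(1)$, the $(1,2)$ entry of this difference has mean $(Y_1)_{12}$. Its $L^2$ norm is therefore at least $r^{-3/2}$, and by (F3) it is at least $\Theta^{-C}$ in absolute value. So $Y'$ is a combination of $Y_1,Y_2$ with coefficients bounded by $\Theta^C$.

In both cases we reach a form $Q_j$ with relative defect at most $\beta_0=1-K^{-C}$ at level $\Theta^{-C}$. The choice of $a_0$ and $C_0$ ensures that $1-\beta_0\ge r^{-1/20}$.

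\medskip\noindent\emph{Stage 2: almost all eigenvalues are large.} Put $\beta_{i+1}=\beta_i^{3/2}$ and $\eta_i=c\beta_i^2(1-\beta_i)$, and let $J$ be the first index with $\beta_J\le r^{-1/20}$. Then $\eta_i\ge r^{-1/4}$ for $i<J$.

Given $Q_j$, the $n$ terms of \eqref{eq:rec} are independent and have rotation-invariant laws. Add $2^{\lfloor\log_2n\rfloor}$ of them in pairs along a binary tree. The partial sums in each round are again independent and rotation-invariant. One site thus provides $\lfloor\log_2n\rfloor$ rounds to which Lemma~\ref{lem:ops}(b) applies. Number the rounds consecutively across sites and use $\eta_i$ in round $i$. If a round opens a new site, first apply Lemma~\ref{lem:ops}(a) with the same $\eta_i$. Overwhelmingly, round $i$ takes the relative defect from $\beta_i$ to at most
\[
 (\beta_i+C\eta_i)^2+C\eta_i\le\beta_i^2+\tfrac12\beta_i^2(1-\beta_i)\le\beta_{i+1},
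\]
where $C\eta_i$ also absorbs the relative dimension of $V_0^\perp$. The level is multiplied by at least $\eta_i^C$ in this round, and by $1/n$ for each site.

There are $O(\log K)$ rounds with $\beta_i\ge1/2$, each with $\log(1/\eta_i)=O(\log K)$. Over the other rounds, $\log(1/\beta_i)$ grows geometrically and $\sum\log(1/\eta_i)=O(\log r)$. Since $\log^2K\le C\log\Theta$, we get $\prod\eta_i\ge\Theta^{-C}$ and $J\le C\log\Theta$. The number $j'$ of sites used satisfies $n^{j'}\le n4^J\le\Theta^C$. We have reached relative defect $r^{-1/20}$ at level $\Theta^{-C}$.

\medskip\noindent\emph{Stage 3: all eigenvalues are large.} Consider the event that, at each of the next $C\kappa$ sites, the first two slices have $\sigma_{\min}\ge\Theta^{-C}$ and
\begin{equation}\label{eq:lower}
 Q_{j+1}\ge\mu\|\cdot\|^2\quad\text{on }V_0^\perp ,
\end{equation}
where $\mu\le1$ is specified below. Suppose that $Q_j$ has defect $b_j$ at level $\lambda_j\le1$. Apply the first claim of Lemma~\ref{lem:ops}(a) to two slices, and then part (b) with $\eta=1/2$. For $P\perp\mathcal B$ we obtain
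\[
 Q_{j+1}(P)\ge\Theta^{-C}\lambda_j\|P_0\|^2,\qquad \sqrt{Q_{j+1}(P)}\ge\sqrt\mu\,\|P-P_0\|-\Theta^C\|P_0\|.
\]
Together these show that $Q_{j+1}$ has defect $b_{j+1}\le\min(b_j,4T)$ at level $\lambda_{j+1}=\Theta^{-C}\mu\lambda_j$. Set $b_{j+1}=0$ once the event has failed. Given the earlier sites, the expectation of $b_{j+1}$ is at most $4b_j^2/\dim V_0\le r^{-1/40}b_j$. After $C\kappa$ sites, Markov's inequality shows that the defect is zero with the required probability.

It remains to verify \eqref{eq:lower}. For $t=2$, the space $V_0^\perp$ is spanned by $I$, and \eqref{eq:trace} gives $\mu=\Theta^{-C}$. This proves the case $t=2$ with lower bound $\Theta^{-C\kappa}$ at some depth $\ell_2$. By skipping sites, the same holds at each larger depth in our range.

For $t=4$, skip $\ell_2$ sites before Stage 1. If $P(v)=\|v\|^2M(v)$ with $M$ quadratic, then $\|P\|\le\sqrt r\|M\|$, and \eqref{eq:trace} gives $Q_j(P)\ge4^{-j}\avg_wM(G_w^Tu)^2$. The case $t=2$ yields \eqref{eq:lower} with $\mu=\Theta^{-C\kappa}$. The final level is $\Theta^{-C\kappa^2}=\Xi^{-C}$. Take $\ell$ to be the total depth used for $t=4$.
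\end{proof}

\subsection{Local second moments}

We first show that distant cores contribute only a common factor. For a function $h$ on $\R^r$, let $\langle h\rangle$ and $\|h\|$ be its mean and its $L^2$ norm for the uniform probability measure on the unit sphere.

\begin{lemma}\label{lem:forget}
Let $\tau$ be real with $|\tau|\le\Theta^{-3}$, and let $1\le D\le d-b$. Let $h$ be independent of the sites after $b$, with $|h|\le1$ and $h(\lambda v)=|\lambda|^{\ii\tau}h(v)$ for real $\lambda\neq0$. Put $h_j(v)=\avg_yh(G_yv)$, where $y$ runs over the words on $(b,b+j]$. There is a random number $\Gamma$, the same for all $h$, such that $|\Gamma|\le2$ on $\mathcal E$ and
\[
 \E\,1_{\mathcal E}\big|h_{d-b}(e_1)-\Gamma\langle h_D\rangle\big|^2\le C(2/3)^D .
\]
\end{lemma}

\begin{proof}
Define $g_j$ in the same way from $g(v)=\|v\|^{\ii\tau}$. Let $\mathcal E_j$ be the event that the conditions of $\mathcal E$ hold on $(b,b+j]$. On this event, $|g_j-1|\le2|\tau|d\log\Theta\le1/20$ on the sphere. Put
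\[
 c_j=\langle h_j\rangle/\langle g_j\rangle,\qquad f_j=h_j-c_jg_j,\qquad \tilde f_j(v)=\avg_if_j(G_{b+j+1}(i)v).
\]
The function $f_j$ has mean zero, and a Gaussian vector has independent length and direction. Hence, given the earlier sites and a unit vector $v$, the $n$ terms of $\tilde f_j(v)$ are independent and centered, with second moment $\|f_j\|^2$. The conditional expectation of $\|\tilde f_j\|^2$ is therefore $\|f_j\|^2/n$. Furthermore,
\[
 c_{j+1}-c_j=\frac{\langle\tilde f_j\rangle}{\langle g_{j+1}\rangle},\qquad
 f_{j+1}=\tilde f_j-\langle\tilde f_j\rangle+\langle\tilde f_j\rangle\Big(1-\frac{g_{j+1}}{\langle g_{j+1}\rangle}\Big).
\]
Thus $\|f_{j+1}\|\le\frac{21}{19}\|\tilde f_j\|$ on $\mathcal E_{j+1}$. Since $\frac12(\frac{21}{19})^2<\frac23$, we obtain
\[
 \E\,1_{\mathcal E_j}\|f_j\|^2\le(2/3)^j,\qquad \E\,1_{\mathcal E_{j+1}}|c_{j+1}-c_j|^2\le(2/3)^j .
\]
Multiplying the slices at site $b+j$ on the right by a common rotation preserves their law, $c_j$ and $\mathcal E_j$, and it rotates $f_j$. So for $j\ge1$ the first bound also holds for $|f_j(e_1)|^2$. Take $j=d-b$ and $\Gamma=g_j(e_1)/\langle g_D\rangle$. The error is $f_j(e_1)+(c_j-c_D)g_j(e_1)$, and we sum a geometric series in $L^2$.
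\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moments}]
Suppose first that $d\le r$. Take $L_a\propto\avg u_au_a^T$ and $R_b\propto\avg v_bv_b^T$. Then $\pi_{a,b}(w)$ is the mean of $\A(x)^2$ given $x_{(a,b]}=w$, divided by $\avg\A^2$. By (F2), $\E\A(x)^4\le C$ and $\E|\A(x)|^{-1/2}\le Cr^{1/4}$. The inequalities of Markov and Jensen give $\avg\A^4\le\Theta$ and $\avg\A^2\ge\Theta^{-C}$ with probability $1-C/\Theta$. Empirical means then suffice, by Chebyshev's inequality.

Now let $d>r$. Put
\[
 \nu=\lceil20(B+1)\kappa^3\rceil,\qquad \eta=\Theta^{-4\nu}\Xi^{-B-1},\qquad D=\lceil C\log(1/\eta)\rceil,\qquad \tau_j=\frac{j}{\nu\Theta^3}\quad(j\in[\nu]).
\]
Then $D'=2D+2\ell+1\le C_B\log^4\Theta\le r$. So each interval $(a,b]$ under consideration has at least $D$ sites on one side. We treat the case $d-b\ge D$, and use the mirror image otherwise.

Let $y$ run over the words on $(b,b+D]$. If $a\ge D$, let $y'$ run over the words on $(a-D,a]$ and let $\theta$ be uniform on the sphere. If $a<D$, let $y'$ run over the words on $(0,a]$ and let $\theta=e_1$. Define the entire functions
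\[
 Z_w(s)=\avg_{y',y}\E_\theta\|G_{y'wy}^T\theta\|^s,\qquad Z(s)=\avg_wZ_w(s),
\]
and put $f_w=Z_w/Z$. Let $L_a$ be proportional to $\avg G_{y'}^TG_{y'}$ if $a\ge D$, and to $\avg u_au_a^T$ otherwise. Define $R_b$ as its mirror image. In every case,
\[
 f_w(2)=\pi_{a,b}(w).
\]

\emph{A zero-free disk.} Let $S=r^{1/10}$, $\lambda=\sqrt{r/D'}$ and $X=\log\|G_{y'wy}^T\theta\|$. By (F2), $\E e^{\lambda|X|}\le C$. Hence
\[
 \E\big[e^{S|X|};\,S|X|>\tfrac1{10}\big]\le Ce^{-(\lambda-S)/(10S)}\le e^{-r^{1/5}}.
\]
By Markov's inequality, overwhelmingly the same average over $y',y,\theta$ alone is at most $1/4$. Then $|Z_w(s)-1|\le e^{1/10}-1+1/4<1/2$ for $|s|\le S$. It follows that every $f_w$ is analytic in this disk, with $|f_w|\le3$.

\emph{Values near zero.} Let $\varphi_w(\tau)$ be the mean of $|\A(x)|^{\ii\tau}$ given $x_{(a,b]}=w$, and let $\varphi=\avg_w\varphi_w$. Apply Lemma~\ref{lem:forget} to $h(v)=\avg|u_a^TG_wv|^{\ii\tau}$. Then $h_{d-b}(e_1)=\varphi_w(\tau)$ and
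\[
 \langle h_D\rangle=c(\tau)\avg h'(u_a),\qquad h'(u)=\avg_y\|G_{wy}^Tu\|^{\ii\tau},
\]
where $c(\tau)$ is the spherical mean of $|v_1|^{\ii\tau}$. If $a<D$, then $\avg h'(u_a)=Z_w(\ii\tau)$. Otherwise we apply the mirror image of the lemma to $h'$, for which $\langle h'_D\rangle=Z_w(\ii\tau)$. By Markov's inequality and the choice of $D$, with probability $1-C/\Theta$,
\[
 |\varphi_w(\tau_j)-\Gamma'Z_w(\ii\tau_j)|\le\eta
\]
for all intervals, words and $j$. The factor $\Gamma'$ depends on the interval and on $j$, but not on $w$. Averaging over $w$ and eliminating $\Gamma'$ gives $|\varphi_w(\tau_j)-f_w(\ii\tau_j)\varphi(\tau_j)|\le4\eta$.

We also have $|\varphi(\tau)-1|\le|\tau|\avg|\log|\A||$ and $\E|\log|\A(x)||\le C\Theta$. So $|\varphi(\tau_j)|\ge1/2$ for all $j$, except with probability $C\Theta^{-2}$. The numbers $\varphi_w(\tau_j)$ are means of bounded variables, and $\Xi^C\eta^{-2}$ entries determine all of them within $\eta$. Thus every $f_w(\ii\tau_j)$ is known within $C\eta$.

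\emph{Extrapolation.} Let $p_w$ be the polynomial of degree less than $\nu$ that interpolates $f_w$ at the points $\ii\tau_j$. Hermite's integral formula on the circle $|s|=S$ gives
\[
 |f_w(2)-p_w(2)|\le\frac{3S}{S-2}\Big(\frac3{S-1}\Big)^\nu\le Cr^{-\nu/20}\le C\,\Xi^{-B-1},
\]
because $r^{\kappa^3}=\Xi$. The absolute values of the Lagrange weights at $2$ sum to at most $\nu(3\nu\Theta^3)^{\nu-1}\le\Theta^{4\nu}$. The errors at the nodes therefore contribute at most $C\Xi^{-B-1}$. Finally, $\Xi^C\eta^{-2}\le\Theta^{C_B\kappa^3}$.
\end{proof}

\subsection{Reconstruction: absolute values}

The rank is now arbitrary. If $d\le2\ell$, a sample of moderate size contains every entry, and Theorem~\ref{thm:main} follows from TT-SVD. So assume $d\ge2\ell+1$. Put $m=n^\ell$ and work on the event $\mathcal E$. Products of at most $2\ell+1$ slices then have norm at most $\Xi^C$.

Write $\rho_k=\|u_k(x)\|$. For $\Lambda\ge1$, call the index $x$ \emph{regular} if
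\[
 \|G_{x_{(a,b]}}\|\le\Lambda\frac{\rho_b}{\rho_a}\quad(a<b),\qquad |\A(x)|\ge\frac{\rho_d}\Lambda,\qquad \rho_a\le\Lambda\rho_b\quad(|a-b|\le2\ell+1).
\]

\begin{lemma}\label{lem:regular}
For every constant $C_1$ there is a moderate $\Lambda$ such that each fixed index is regular with probability at least $1-\Xi^{-C_1}$. For a regular index,
\begin{equation}\label{eq:size}
 \Lambda^{-1}|\A(x)|\le\|u_a(x)\|\,\|v_b(x)\|\le\Lambda^3|\A(x)|\qquad(0\le b-a\le2\ell+1).
\end{equation}
\end{lemma}

\begin{proof}
The top left singular direction of $G_{x_{(a,b]}}$ is uniform and independent of $u_a$. The direction of $u_d$ is also uniform. So the first two conditions fail with probability at most $Cd^2\sqrt r/\Lambda$. By (F2) with $\lambda=\pm1/2$, the third fails with probability at most $d^2C^\ell\Lambda^{-1/2}$, and $C^\ell$ is moderate. For \eqref{eq:size}, use $|\A(x)|\le\rho_b\|v_b\|$ and $\|v_b\|\le\Lambda\rho_d/\rho_b$.
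\end{proof}

The sizes of $\mathcal X$, $\Omega_2$ and $\Omega_3$ will be moderate and independent of the accuracy exponent $B$. Fix $\Lambda$ so that all their elements are regular with probability $1-1/\Theta$.

Let $p$ and $q$ denote the first and the last $\ell$ symbols of $x$. Given $m\times m$ matrices $H_k$ and $H_k(i)$, consider the \emph{cross formula}
\begin{equation}\label{eq:cross}
 \Psi_x(F)=e_p^T\,H_{\ell+1}(x_{\ell+1})\,H_{\ell+1}^+\,H_{\ell+2}(x_{\ell+2})\cdots H_{d-\ell-1}^+\,H_{d-\ell}(x_{d-\ell})\,e_q .
\end{equation}
We regard it as a polynomial in the list $F$ of all factors $H_k(i)$ and $H_k^+$.

\begin{lemma}\label{lem:cross}
Let $t\in\{1,2\}$. For $\ell\le k\le d-\ell$, let $U_k:\Sym^t\to\R^m$ be injective and $W_k:\R^m\to\Sym^t$ be surjective, with moderate singular values. Suppose that the rows of $U_\ell$ are $u_\ell(p)^{\otimes t}$ and the columns of $W_{d-\ell}$ are $v_{d-\ell}(q)^{\otimes t}$. Let $F^*$ be the list obtained from
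\[
 H_k=a_kU_kW_k,\qquad H_k(i)=b_kU_{k-1}G_k(i)^{\otimes t}W_k,
\]
with moderate $a_k,b_k$. Then $\Psi_x(F^*)=\gamma\A(x)^t$, where $\gamma=\prod_{\ell<k\le d-\ell}b_k/\prod_{\ell<k<d-\ell}a_k$. For regular $x$, the first two derivatives of $\Psi_x(F)/\Psi_x(F^*)$ are bounded by $\Xi^C$ in a ball of moderate radius about $F^*$.
\end{lemma}

\begin{proof}
The identity follows from $W_kH_k^+U_k=a_k^{-1}I$.

Replace $j\ge1$ factors in \eqref{eq:cross} by matrices of norm at most one. The other factors form at most $j+1$ runs. Apart from its scalars $a_k^{-1}$ and $b_k$, each run collapses to a possibly empty product $G_{x_{(a,b]}}^{\otimes t}$ between two matrices of moderate norm. Its norm is at most $\Xi^C(\rho_b/\rho_a)^t$.

These ratios telescope. The missing ratios are $\rho_\ell/\rho_0$, $\rho_d/\rho_{d-\ell}$, and at most one ratio $\rho_k/\rho_{k-1}$ for each replaced factor. They are all moderate, as are the $j$ missing scalars. The modified product is thus at most $\Xi^{Cj}\gamma\rho_d^t\le\Xi^{C'j}|\Psi_x(F^*)|$. Expand $\Psi_x$ multilinearly about $F^*$. There are at most $(2d)^j$ terms with $j$ replacements, and the claim follows.
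\end{proof}

\begin{proposition}\label{prop:abs}
For every constant $B$, the ratios $|\A(x)/\A(z)|$, $x\in\mathcal X$, can be computed with relative error $\Xi^{-B}$, with probability $1-C/\Theta$. The cost in entries and operations is $\Theta^{C_B\kappa^3}$ for large rank and $\Theta^{C_Br^5\log n}$ for small rank.
\end{proposition}

\begin{proof}[Proof for large rank]
Take $H_k(w,w')=\pi_{k-\ell,k+\ell}(ww')$ and $H_k(i)(w,w')=\pi_{k-\ell-1,k+\ell}(wiw')$. These matrices have the form required by Lemma~\ref{lem:cross} with $t=2$. The rows of $U_k$ are $G_w^TL_{k-\ell}G_w$, and the columns of $W_k$ are $G_{w'}R_{k+\ell}G_{w'}^T$. The matrices $L_{k-\ell}$ and $R_{k+\ell}$ are independent of the sites in between, so Theorem~\ref{thm:cond} makes the singular values moderate, with constants independent of $B$.

The numbers $1/a_k$ and $1/b_k$ are averages of the entries of nonnegative matrices of moderate size and norm. They are therefore moderate too. Now $\Psi_x/\Psi_z=\A(x)^2/\A(z)^2$. Use Theorem~\ref{thm:moments} with a larger $B$, together with (F5) and Lemma~\ref{lem:cross}.
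\end{proof}

\subsection{Reconstruction: signs}

\begin{lemma}\label{lem:sign}
Let $M_{pq}=u_p^Tv_q$ be a matrix of moderate size, with $u_p,v_q\in\R^r$ and with all $|M_{pq}|$, $\|u_p\|$, $\|v_q\|$ moderate. Suppose that the $u_p$ control forms of degrees $2$ and $4$, and that the $v_q$ control forms of degree $2$. Given the $|M_{pq}|$ to a suitable moderate accuracy, all the signs of $M_{pq}M_{pq'}M_{p'q}M_{p'q'}$ can be found in $\Xi^C$ operations.
\end{lemma}

\begin{proof}
The matrix $(M_{pq}^2)$ has rank $r(r+1)/2$ and moderate nonzero singular values. Its range consists of the vectors $(P(u_p))_p$ with $P$ quadratic. By (F5), the projection $\Pi$ onto this range is known to any required moderate accuracy.

Fix $q,q'$ and put $c_p=M_{pq}M_{pq'}$. For a small moderate $\eta$, find a matrix $X\succeq0$ with
\[
 |X_{pp}-c_p^2|\le\eta\quad\text{for all }p,\qquad \|X-\Pi X\Pi\|_F\le\eta .
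\]
The matrix $cc^T$ satisfies these conditions with zero error. So it suffices to minimize the sum of squared violations, computed from the approximate data, over $\{X\succeq0:\tr X\le\Xi^C\}$. Projected gradient descent solves this convex problem to moderate accuracy in moderately many steps.

Since $\Pi X\Pi\succeq0$, its entries are $\langle\mathcal C(u_p),\mathcal C(u_{p'})\rangle$ for some vector $\mathcal C$ of quadratic forms. The quartic form $\|\mathcal C(u)\|^2-(u^Tv_q)^2(u^Tv_{q'})^2$ is at most $2\eta$ in absolute value at every $u_p$. Its norm is therefore at most $\Xi^C\eta$.

Restrict to the line $u=u_p+su_{p'}$. On it, $(u^Tv_q)(u^Tv_{q'})=c_{p'}f(s)$, where $f$ is a monic quadratic with real roots $s_1,s_2$ of moderate size and $f(0)=c_p/c_{p'}$. Division by $f$ gives $\mathcal C(u)=f(s)\mathcal C(u_{p'})+R(s)$ with $R$ affine. The bound on the quartic form yields
\[
 \|R(s)\|\le\Xi^C(|f(s)|+\sqrt\eta)\qquad\text{for }|s|\le1+|s_1|+|s_2| .
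\]
There are two points in this range, at distance at least $\eta^{1/4}$, at which $|f|\le2\sqrt\eta$. Indeed, take $s_1,s_2$ if they are that far apart, and $s_1,s_1+\eta^{1/4}$ otherwise. Hence $\|R(0)\|\le\Xi^C\eta^{1/4}$, and
\[
 X_{pp'}=f(0)\|\mathcal C(u_{p'})\|^2+O(\Xi^C\eta^{1/4})=c_pc_{p'}+O(\Xi^C\eta^{1/4}).
\]
For small enough $\eta$, this determines the sign of $c_pc_{p'}$.
\end{proof}

Let $\alpha>0$ be within a factor $2$ of $|\A(z)|$. Let $M_k(w,w')$ be the value of $\A/\alpha$ at the index obtained from $z$ by writing $ww'$ on $(k-\ell,k+\ell]$. Define $M_k(i)(w,w')$ in the same way, with $wiw'$ written on $(k-\ell-1,k+\ell]$. All these indices lie in $\mathcal X$. By \eqref{eq:size}, all entries have moderate absolute value.

These matrices satisfy the hypotheses of Lemma~\ref{lem:cross} with $t=1$. The rows of $U_k$ are $G_w^T\hat u$ and the columns of $W_k$ are $G_{w'}\hat v$, where $\hat u,\hat v$ are the normalizations of $u_{k-\ell}(z),v_{k+\ell}(z)$. By Theorem~\ref{thm:cond}, both families control forms of degrees $1$, $2$ and $4$. The scalars
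\[
 a_k=\|u_{k-\ell}(z)\|\|v_{k+\ell}(z)\|/\alpha,\qquad b_k=\|u_{k-\ell-1}(z)\|\|v_{k+\ell}(z)\|/\alpha
\]
are moderate by \eqref{eq:size}, and $\gamma=1/\alpha$.

\begin{proposition}\label{prop:signed}
For every constant $B$, the signed values $\A(x)$, $x\in\mathcal X$, can be computed with relative error $\Xi^{-B}$, with cost and probability as in Proposition~\ref{prop:abs}.
\end{proposition}

\begin{proof}
Take $\alpha=|\A(z)|$, so that Proposition~\ref{prop:abs} gives the absolute values of all entries of $M_k$ and $M_k(i)$. Let $\circ$ denote the row or column given by the corresponding subword of $z$. Define diagonal sign matrices by
\[
 E_k(w)=\sign\big(M_k(w,\circ)M_k(\circ,\circ)\big),\qquad E'_k(w')=\sign\big(M_k(\circ,w')M_k(\circ,\circ)\big).
\]
Lemma~\ref{lem:sign} for $M_k$ gives all signs of $\sign(\A(z))E_kM_kE'_k$.

Next let $M=M_k(i)$. The lemma applies to $M$, to the block row $[M_{k-1}\ \,M]$, and to the block row $[M_k^T\ \,M^T]$. It gives the signs of
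\[
 M(w,w')M(w,\circ)M(\circ,w')M(\circ,\circ),\quad E_{k-1}(w)M(w,\circ)M(\circ,\circ),\quad E'_k(w')M(\circ,w')M(\circ,\circ).
\]
Multiplying them gives all signs of $\sigma_k(i)E_{k-1}M_k(i)E'_k$, where $\sigma_k(i)=\sign M(\circ,\circ)$.

Substitute these signed matrices into \eqref{eq:cross}. The inner diagonal matrices cancel. By (F5) and Lemma~\ref{lem:cross}, we can evaluate $s(x)\A(x)/\alpha$ at every regular $x$ with any prescribed moderate relative error. The unknown sign has the form
\[
 s(x)=s'(p)\,s''(q)\prod_{\ell<k\le d-\ell}\sigma_k(x_k).
\]
It involves at most $(d+2)m$ bits, and each entry in $\Omega_2$ gives a linear equation for them over $\mathbb F_2$.

Two different functions of this form disagree on at least a fraction $1/m$ of the indices. Indeed, their ratio is either $-1$ or has a nonconstant factor on one of the independent blocks. With $|\Omega_2|=m\lceil(d+2)m+\log\Theta\rceil$, a union bound shows that every solution of the system gives $s$, except with probability $1/\Theta$. Any one entry of $\Omega_2$ then determines $\alpha$ with small relative error.
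\end{proof}

\subsection{Recovery guarantees}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\alpha$ to be the estimate of $|\A(z)|$ from Proposition~\ref{prop:signed}. Let $F^*$ be the list obtained from $M_k$ and $M_k(i)$, and put $\Phi_x(F)=\alpha\Psi_x(F)/\A(x)$. Then $\Phi_x(F^*)=1$, and the polynomial $\Phi_x$ is known whenever $x$ is observed.

\emph{Transfer from the sample to $\mathcal X$.} Consider the vector
\[
 \phi(x)=\frac1{\A(x)}\,e_p\otimes e_q\otimes\bigoplus_{k=1}^de_{x_k}\otimes u_{k-1}(x)\otimes v_k(x)
\]
of moderate dimension $m'=m^2dnr^2$. It does not depend on $z$. At $F^*$, the partial products on the two sides of any factor in \eqref{eq:cross} are $e_p$, $e_q$, or fixed linear images of $u_{k-1}(x)$, $u_k(x)=G_k(x_k)^Tu_{k-1}(x)$ and $v_k(x)$. Also, $p$ and $q$ determine the nonzero vectors $u_\ell(x)$ and $v_{d-\ell}(x)$. Hence $\nabla\Phi_x(F^*)$ is the image of $\phi(x)$ under a linear map independent of $x$.

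Call $x$ \emph{covered} if $\phi(x)=\sum_{\omega\in\Omega_3}c_\omega\phi(\omega)$ for some $c$ with $\|c\|\le1$. Take a uniform $x$ and form the matrix with rows $\phi(x)$ and $\phi(\omega)$, $\omega\in\Omega_3$. Let $\Pi$ be the projection onto its column space. By exchangeability, $\E\Pi_{xx}\le m'/|\Omega_3|$. If $\Pi_{xx}\le1/2$, then $x$ is covered with $c_\omega=\Pi_{x\omega}/(1-\Pi_{xx})$, because $\|c\|^2=\Pi_{xx}/(1-\Pi_{xx})$.

Since $z$ is uniform and independent of $\Omega_3$, the expected number of uncovered points in $\mathcal X$ is at most $2dn^{2\ell+1}m'/|\Omega_3|$. A sample $\Omega_3$ of moderate size therefore covers $\mathcal X$ with probability $1-1/\Theta$. On this event, for every $\Delta$,
\begin{equation}\label{eq:transfer}
 |\nabla\Phi_x(F^*)\Delta|^2\le\sum_{\omega\in\Omega_3}|\nabla\Phi_\omega(F^*)\Delta|^2\qquad(x\in\mathcal X).
\end{equation}

\emph{The iteration.} Suppose that $\A$ is known on $\mathcal X$ with relative error at most $\zeta\le\Xi^{-B}$. By (F5), we obtain a list $F$ with $\|F-F^*\|\le\eta=\Xi^C\zeta$. Let $\Delta$ solve the linear least squares problem
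\[
 \sum_{\omega\in\Omega_3}\big(\Phi_\omega(F)+\nabla\Phi_\omega(F)\Delta-1\big)^2+\eta^2\|\Delta\|^2\to\min ,
\]
and put $F'=F+\Delta$. By Lemma~\ref{lem:cross}, the choice $\Delta=F^*-F$ has value at most $\Xi^C\eta^4$. So $\|F'-F^*\|\le\Xi^C\eta$, and all residuals are at most $\Xi^C\eta^2$.

Taylor's formula gives $|\nabla\Phi_\omega(F^*)(F'-F^*)|\le\Xi^C\eta^2$ on $\Omega_3$. By \eqref{eq:transfer} and Taylor's formula again, $|\Phi_x(F')-1|\le\Xi^C\eta^2$ on $\mathcal X$. The new estimates $\alpha\Psi_x(F')$ thus have relative error at most $\Xi^{C_2}\zeta^2$, where $C_2$ does not depend on $B$.

Choose $B\ge2C_2$ large enough that all these lists stay in the ball of Lemma~\ref{lem:cross}, and start from Proposition~\ref{prop:signed}. Each iteration replaces $\zeta$ by $\zeta^{3/2}$. It costs $\Xi^C$ operations and uses no new entries.

\emph{The output.} The expression $\alpha\Psi_x(F)$ is a tensor train with moderate ranks. At every index, regular or not, its error is at most $\alpha\Xi^{Cd}\zeta$, while $\|\A\|_F\ge\alpha/2$. Rounding to ranks $r$ multiplies the Frobenius error by at most $1+\sqrt d$ \cite{Ose}. Hence $O(\log(d\log\Xi+\log(1/\varepsilon)))$ iterations suffice.

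We used Theorem~\ref{thm:cond} $O(d)$ times, and the other exceptional events have total probability $O(1/\Theta)$. The failure probability is at most $C/\Theta\le\delta$. The cost is dominated by that of Proposition~\ref{prop:abs}.

For the first special case, if $r\ge(dn/\delta)^\gamma$, then either all parameters are bounded in terms of $\gamma$, or the rank is large and $\kappa\le3/\gamma$. For the second, use $\kappa\le\log\Theta$ for large rank and $r<\log^{a_0}\Theta$ for small rank.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rip}]
The tensor $\A$ lies in its own tangent space. So \eqref{eq:rip} with $\varepsilon=1/2$ forces some sampled entry to satisfy $\A(x)^2\ge Z/2$, where $Z=\avg\A^2$.

Put $\psi_j(s)=\log\E(\chi_j^2/j)^s$ and $Z_k=\avg\|u_k\|^2$. Given the earlier sites, $Z_k/Z_{k-1}$ is a convex combination of variables $\chi^2_{nr}/(nr)$. Likewise, $rZ/Z_{d-1}$ is a convex combination of variables $\chi_n^2/n$. For $0<s\le1/4$, the inequalities of Markov, Cauchy--Schwarz and Jensen give
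\[
 \Prob\{\A(x)^2\ge Z/2\}\le C\big(\E|\A(x)|^{2s}\,\E Z^{-s}\big)^{1/2}\le C\exp\Big(\frac{d-1}2\big(\psi_r(s)+\psi_{nr}(-s)\big)\Big).
\]
We have $\psi_j'(0)=(\log\Gamma)'(j/2)-\log(j/2)$ and $(\log\Gamma)''(y)\ge1/y+1/(2y^2)$. Hence $\psi'_{nr}(0)-\psi'_r(0)\ge1/(2r)$, and $\psi_r(s)+\psi_{nr}(-s)\le-s/(2r)+Cs^2/r$. Choose $s$ to be a small constant and take a union bound over $\Omega$.
\end{proof}

\section{Discussion}\label{sec:discussion}

The heuristic and the hope of \cite[Section 5]{BZ} are compatible. When $d\gg r$, the norm of a Gaussian tensor train is carried by rare entries, and the RIP requires exponentially many samples. Typical entries nevertheless determine the tensor, and they do so at a cost that is not exponential in the order or in the rank.

Our result has several limitations. The exponents are large and we have not optimized them, so the algorithm is not a practical replacement for the RGD. We do not reach the empirical rate $d^2r^2n\log n$ of \cite{BZ}, and we prove nothing about the RGD from a random starting point. For ranks below every power of $dn$, our general bound is quasi-polynomial. Whether a single polynomial in $d$, $n$ and $r$ suffices for all ranks remains open.

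The proof assumes exact entries and uses the rotation invariance of the cores throughout. It would be interesting to find a deterministic condition on the cores, in the spirit of core coherence, that implies Theorems~\ref{thm:cond} and~\ref{thm:moments}.

\appendix
\section{Other approaches to completion and learning}\label{app:related}

Algebraic methods give uniqueness of completion for generic tensors of low TT rank \cite{AW}, and for generic tensors of fixed order and CP rank \cite{HT}. They do not supply efficient algorithms. Barak and Moitra \cite{BM} give evidence of a computational barrier for noisy completion of worst-case tensors. Theorem~\ref{thm:main} does not conflict with it, since our entries are exact and our cores are random.

If the positions may be chosen, one can use cross approximation \cite{OT} or query algorithms for weighted automata \cite{BBBKV}. Our algorithm simulates such queries from a passive sample. Spectral methods for hidden Markov models and quantum states \cite{HKZ,BGCP,Fan} start from samples or measurements that directly estimate local marginals. Theorem~\ref{thm:moments} provides a substitute for this access.

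Cheng \cite{Che} recently showed that random deterministic automata can be learned in polynomial time from uniformly random labeled words. That work also uses moments on logarithmic windows, but its labels are bounded and its states are discrete. Here the states form a continuum, and every distant core changes the sign and the scale of an entry.

\section{Tensor trains of small rank}\label{app:small}

Here $\Xi=\Theta^{r^4}$ and $\ell=r^4$. We can afford an exponent polynomial in $r$, which makes the two remaining proofs short.

\begin{proof}[Proof of Theorem~\ref{thm:cond} for small rank]
We use \eqref{eq:rec} and reduce the defect by one at each site. The form $Q_0$ has defect $\dim V-1<r^4$ at level $1/r$. By (F1), we may assume that the slices used, and their inverses, have norm at most $\Theta^C$.

Suppose that $Q_j$ has defect $b$ at level $\lambda$, with $1\le b<\dim V$. Let $G,G'$ be two slices at the next site. Let $\mathcal B$ be the preimage under $G^{\otimes t}$ of the span of the $b$ lowest eigenvectors. Let $Y'$ be the image of a top unit eigenvector under $(G'^T)^{\otimes t}$. Then
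\[
 nQ_{j+1}(P)\ge\lambda\Theta^{-C}\dist(P,\mathcal B)^2+\lambda\langle Y',P\rangle^2 .
\]
For a fixed unit $P\in\mathcal B$, the polynomial $\langle Y',P\rangle$ in $G'$ has top Hermite component of squared norm $t!\,r^{-t}$. By (F3), the projection of $Y'$ onto $\mathcal B$ has norm at least $\Theta^{-C}$, except with probability $\Theta^{-7}$. Also $\|Y'\|\le\Theta^C$. Hence $Q_{j+1}\ge\lambda\Theta^{-C}\|\cdot\|^2$ on the orthogonal complement of $\mathcal B\cap Y'^\perp$, which has codimension $b-1$.

If $b=0$, the same loss in level keeps the defect at zero. After $\ell$ sites, the defect is zero at level $\Xi^{-C}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:abs} for small rank]
We use the classical contraction of directions by Gaussian products, which underlies the computation of Lyapunov exponents in \cite{New}. Let $r\ge2$, and apply the same $D$ independent slices to two fixed nonparallel vectors. Each step multiplies the sine of their angle by $\sqrt{\xi\xi'}$, where $\xi$ and $\xi'$ are the growth of the area divided by the squared growth of either vector. Given the past, each is distributed as a ratio $\chi_{r-1}/\chi_r$ of independent variables. By the Cauchy--Schwarz inequality and $(\log\Gamma)''(y)\ge1/y$, the final angle $\vartheta$ satisfies
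\begin{equation}\label{eq:angle}
 \E\sqrt{\sin\vartheta}\le\bigg(\frac{\Gamma(r/2-1/4)^2}{\Gamma(r/2-1/2)\Gamma(r/2)}\bigg)^D\le e^{-D/(8r)}.
\end{equation}
For $r=1$ or parallel vectors, the sine is zero.

Let $x$ agree with $z$ outside $I=(a,b]$, where $|I|=2\ell+1$, and put $J=(a-D,b+D]\cap[d]$. For $y\in[n]^d$, let $x^y$ and $z^y$ agree with $x$ and $z$ on $J$, and with $y$ elsewhere. Put
\[
 \Delta(y)=\log\Big|\frac{\A(x^y)}{\A(z^y)}\Big|-\log\Big|\frac{\A(x)}{\A(z)}\Big| .
\]
Both ratios have the form $|\hat u^TG_{x_I}\hat v|/|\hat u^TG_{z_I}\hat v|$, with unit vectors independent of the sites in $I$. The two choices of $\hat u$ either coincide or satisfy \eqref{eq:angle}, and the same holds for $\hat v$.

Fix a constant $B'$. By (F2) and Markov's inequality, the numerators, the denominators and the norms of $G_{x_I},G_{z_I}$ are moderate, except with probability $\Xi^{-2B'}$. Taking $D=\lceil C_{B'}r\log\Xi\rceil$, we get $|\Delta(y)|\le\Xi^{-B'}$ except with probability $2\Xi^{-2B'}$. Moreover, $\E\log^2|\A(x')|\le C\Theta^2$ for every fixed $x'$. The Cauchy--Schwarz inequality gives $\E|\Delta(y)|\le C\Theta\,\Xi^{-B'}$.

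For large $B'$, Markov's inequality now gives $|\avg_y\Delta(y)|\le\Xi^{-B-1}$ for all $x\in\mathcal X$, with probability $1-1/\Theta$. So $\log|\A(x)/\A(z)|$ is close to the difference of two means of $\log|\A|$, each conditioned on a word on $J$. By Chebyshev's inequality, $n^{2|J|}\Xi^{C_B}\le\Theta^{C_B'r^5\log n}$ entries estimate all these means to the required accuracy.
\end{proof}

\end{document}
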